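# KERNEL SOS DOES NOT NEED TO FILL THE SPACE: SHARP DISTRIBUTION-FREE RATES FOR OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Sum-of-Squares (SoS) estimator of Vacher, Muzellec, Bach, Vialard and Rudi imposes the dual constraint of optimal transport on $n$ independent pairs of samples. Its guarantees apply once these pairs cover the product of the supports, which takes exponentially many samples in the dimension. We ask what the estimator achieves without any covering. For arbitrary marginals, and any cost with an SoS certificate of norm $R$, we prove that it estimates the transport value with error $O(Rn^{-1/4})$. A variant estimates the transport map at the same rate in squared $L^2$ distance. The constants are explicit, and do not depend on the dimension for the usual product kernels or for Sobolev kernels of high order. Using all $n^2$ pairs improves the rate to $n^{-1/2}$, and we show that both rates are minimax for the map. The proof rests on an interpolation inequality, with constant one, between the product of two measures and any of their couplings. In the fixed-dimensional setting of the original work, we also add $1/4$ to the convergence exponent, up to the minimax rate.

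**Key words.** Optimal transport, sum of squares, kernel methods, dimension-free bounds

**MSC codes.** 62G05, 49Q22

## 1. Introduction.

Let $\mu,\nu$ be probability measures on compact metric spaces $X,Y$, and let $c$ be a continuous function on $X\times Y$, which we call the cost. We write optimal transport (OT) as the maximization problem

$$\mathrm{OT}=\max_{\pi}\int c\,d\pi=\inf\big\{\langle f,\mu\rangle+\langle g,\nu\rangle\ :\ f\oplus g\ge c\big\},\tag{1.1}$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$, and $(f\oplus g)(x,y)=f(x)+g(y)$. We fix a maximizer $\pi_0$. The *quadratic case* $c(x,y)=x^\top y$ on $\mathbb R^d$ gives the squared Wasserstein distance, up to moment terms. The statistical task is to recover OT, and the map $T_0$ whose graph carries $\pi_0$, from independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$.

The estimator of [17] models the gap $f\oplus g-c$ as a sum of squares in a reproducing kernel Hilbert space (RKHS), and fits this model at the pairs $(x_i,y_i)$. Its analysis bounds the residual uniformly, using that every point of $X\times Y$ is close to one of the pairs. In high dimension this premise fails. If $\mu=\nu$ is uniform on a sphere, then $\pi_0$ lives on the diagonal, while every $x_i$ is nearly orthogonal to every $y_j$ unless $n$ is exponential in $d$. No constraint is then imposed near the optimal plan, and no coupling of the empirical measures comes close to the right value. This leads to the following question:

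*Can constraints imposed on independent pairs control an optimal plan that is far from all of them, and if so, at what rate?*

**1.1. Related works.** Kernel SoS models were introduced in [10], applied to global optimization in [15], and brought to OT in [18, 17]; see [8] for a faster solver. The error bounds of [15, 18, 17] all go through the fill distance of the constraint points. It is noted in [18] that the resulting constants and sample size threshold are exponential in $d$ in the worst case. For densities bounded above and below, and maps of smoothness $\alpha>d+2$, the squared error obtained in [17] is, up to logarithms,

$$n^{-\min\left(\frac{\alpha-1-d}{2d},\,\frac{2\alpha}{2\alpha+d-2}\right)\,\min\left(1,\,\frac{4\alpha}{2\alpha+3d}\right)}.\tag{1.2}$$

The minimax exponent in fixed dimension is $2\alpha/(2\alpha+d-2)$ [5, 9].

Other approaches to high dimension use structure of the marginals, or a different target. Divol, Niles-Weed and Pooladian [3] study semi-dual estimators over general classes, including RKHS balls, under a Poincaré inequality. Ponnoprat and Imaizumi [14] obtain polynomial rates in infinite dimension under coordinatewise smoothness and density bounds. Khoo and Tang [6] develop cluster moment relaxations. Nath and Jawanpuria [12] state a dimension-free bound between a regularized kernel objective and its population version. We know of no earlier published bound for kernel SoS transport that is uniform over both the dimension and the marginals.

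**1.2. Contributions.** We answer the question positively and find the exact rate. A *certificate* is a pair of optimal potentials together with an SoS representation of their gap. Our main result is informally as follows.

THEOREM 1.1. *Let the marginals and the cost be arbitrary, and suppose that there is a certificate of norm at most $R$. The estimator of [17], suitably tuned, satisfies for every $n\ge1$*

$$\mathbb E\,|\widehat{\mathrm{OT}}-\mathrm{OT}|\le 66\,\kappa R\,n^{-1/4},$$

*where $\kappa$ depends only on the kernels. For the Sobolev kernels of [17] with $\alpha\ge2d+1$, one has $\kappa\le4$. The order $Rn^{-1/4}$ cannot be improved in general, even in the quadratic case. If the constraint is imposed on all pairs $(x_i,y_j)$, the bound holds with $n^{-1/2}$.*

We complement this theorem in three ways.

1. If the certificate also witnesses quadratic growth of the gap, one more convex constraint yields a map estimator with the same two rates. Both are minimax up to absolute constants, the first among procedures that see the cost only at the $n$ pairs. For the unmodified map estimator $\nabla\hat f$ we obtain the rate $(\log n/n)^{1/4}$, with an explicit factor $d^{3/2}$.
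2. In the setting of [17], with convex supports and $d\ge3$, we replace the exponent in (1.2) by $\min\big(\frac{\alpha-1-d}{2d}+\frac14,\frac{2\alpha}{2\alpha+d-2}\big)$.
3. We exhibit a nonparametric class of maps for which $R\le19\sqrt d$, so that the sample size and the running time are polynomial in $d$.

The dimension can still enter through $R$. We do not claim that every smooth problem has a small certificate.

**1.3. Outline of the paper.** Section 2 defines the estimators and states our assumption on the kernels. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 deals with the size of the certificate and the computational cost.

## 2. Preliminaries and background.

All kernels are continuous and positive semidefinite. We write $k\preceq k'$ if $k'-k$ is a kernel. This order is preserved by sums and products, and it implies that the RKHS of $k$ embeds contractively in that of $k'$ [1]. We write $|\cdot|$ for the Euclidean norm and $ww^*$ for the operator $h\mapsto\langle w,h\rangle w$. Comparing the Frobenius and operator norms in rank $N$ gives

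$$\Big\|\sum_{j\le N}t_jw_j\Big\|\le b|t|\quad\forall t\in\mathbb R^N\qquad\Longrightarrow\qquad\Big\|\sum_{j\le N}w_jw_j^*\Big\|_F\le b^2\sqrt N.\tag{2.1}$$

**2.1. Kernel Sum-of-Squares certificates.** Let $k_X,k_Y,k_{XY}$ be kernels on $X$, $Y$, $X\times Y$, with spaces $H_X,H_Y,H_{XY}$, and let $\Psi(z)=k_{XY}(z,\cdot)$. Let $V$ be the Hilbert space of triples $v=(f,g,A)$, where $f\in H_X$, $g\in H_Y$, and $A$ is a self-adjoint Hilbert–Schmidt operator on $H_{XY}$. Its norm is $\|v\|^2=\|f\|^2+\|g\|^2+\|A\|_F^2$. Let $V_+=\{v:A\succeq0\}$, and set

$$\gamma_A(z)=\langle\Psi(z),A\Psi(z)\rangle,\qquad\theta_v=f\oplus g-c-\gamma_A,$$

$$\mathcal E(v)=\langle f,\mu\rangle+\langle g,\nu\rangle,\qquad\Gamma(v)=\int\gamma_A\,d\pi_0 .$$

Thus $A=\sum_jw_jw_j^*$ gives $\gamma_A=\sum_jw_j^2$, and $\Gamma\ge0$ on $V_+$. Integrating the residual $\theta_v$ against $\pi_0$ yields

$$\mathcal E(v)-\mathrm{OT}=\Gamma(v)+\int\theta_v\,d\pi_0.\tag{2.2}$$

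DEFINITION 2.1. *A certificate is a triple $v_0=(f_0,g_0,A_0)\in V_+$ with $\theta_{v_0}=0$ and $\Gamma(v_0)=0$.*

If $\theta_{v_0}=0$ and $\gamma_{A_0}\ge0$ vanishes on the support of some coupling, then that coupling is optimal, and $\Gamma(v_0)=0$ by (2.2).

The *Sobolev kernels* of [17] are the Matérn kernels of $H^{\alpha+1}(X)$, $H^{\alpha+1}(Y)$ and $H^{\alpha-1}(X\times Y)$. The Matérn kernel of $H^s$ is the Fourier transform of the probability density proportional to $(1+|\xi|^2)^{-s}$. In the quadratic case, for densities with convex supports, a certificate exists for these kernels whenever the optimal potentials belong to $H^{\alpha+1}$ with $\alpha>d+2$ [18, Theorem 5].

We also use the *analytic kernels* $k_X=k_Y=k_*$ and $k_{XY}=k_*\otimes k_*$, on subsets of the Euclidean ball of radius $1/2$, where

$$k_*(x,x')=\frac1{1-x^\top x'}=\sum_{k\ge0}\langle x^{\otimes k},x'^{\otimes k}\rangle .$$

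**2.2. Estimation of the value and of the map.** We consider two choices of constraint points $z_1,\dots,z_\ell$. The *diagonal design* consists of the $\ell=n$ pairs $(x_i,y_i)$, and the *full design* of the $\ell=n^2$ pairs $(x_i,y_j)$. Let $\hat{\mathcal E}(v)=\frac1n\sum_i(f(x_i)+g(y_i))$. Given $\lambda,\zeta>0$ and a nonempty closed convex set $\mathcal C\subset V_+$, define

$$\hat v=(\hat f,\hat g,\hat A)=\operatorname*{argmin}_{v\in\mathcal C}\ \hat{\mathcal E}(v)+\lambda\rho(v)^2,\qquad\rho(v)^2=\|v\|^2+\frac\zeta\lambda\sum_{l\le\ell}\theta_v(z_l)^2,\tag{2.3}$$

and $\widehat{\mathrm{OT}}=\hat{\mathcal E}(\hat v)$. The minimizer exists and is unique by strong convexity. With the diagonal design and $\mathcal C=V_+$, this is problem (2.10) of [17], where the map is estimated by $\nabla\hat f$.

For singular marginals or general costs, $\nabla\hat f$ is not a suitable estimator, and we place the map inside the sum of squares. Suppose $Y\subset\mathbb R^d$. For $T:X\to\mathbb R^d$, let $w_1^T,\dots,w_d^T$ be the coordinates of $(x,y)\mapsto y-T(x)$. For $M>0$, set

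$$\mathcal C_M=\Big\{v\in V_+:\ \exists\,T\text{ such that all }w_j^T\in H_{XY}\text{ and }\sum_jw_j^T(w_j^T)^*\preceq MA\Big\}.$$

The inequalities $\sum_j\langle w_j^T,h\rangle^2\le M\langle h,Ah\rangle$ are jointly convex in $(T,A)$, bound the $w_j^T$, and pass to weak limits. Hence $\mathcal C_M$ is closed and convex. Taking $h=\Psi(x,y)$ gives

$$\int|y-T(x)|^2\,d\pi_0\le M\,\Gamma(v).\tag{2.4}$$

In particular, the map attached to a certificate in $\mathcal C_M$ is the optimal map $T_0$. When $\mathcal C=\mathcal C_M$, we let $\hat T$ be the map attached to $\hat v$ that minimizes $\sum_j\|w_j^T\|^2$.

**2.3. Assumptions.** Our standing assumption concerns the kernels only.

*Assumption* 2.2. There are $\kappa>0$ and kernels $p$ on $X$ and $q$ on $Y$, both bounded by $1$, such that

$$k_X\otimes1+1\otimes k_Y+k_{XY}^2\preceq\kappa^2\,p\otimes q .$$

We denote by $G$ the RKHS of $p\otimes q$. It appears only in the analysis. The left-hand side above is the kernel of the feature map representing $v\mapsto f\oplus g-\gamma_A$, so

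$$\|f\oplus g-\gamma_A\|_G\le\kappa\|v\|.\tag{2.5}$$

In particular, if $v_0$ is a certificate, then $c\in G$ and $\|c\|_G\le\kappa\|v_0\|$.

LEMMA 2.3. *If $k_{XY}\preceq k_1\otimes k_2$, Assumption 2.2 holds with $\kappa$ any common bound on $1+k_X+k_1^2$ and $1+k_Y+k_2^2$. One may take $\kappa=3$ for Gaussian kernels, $\kappa=5$ for the analytic kernels, and*

$$\kappa=2+\sqrt{\frac{2(\alpha-1)}{\alpha-1-d}}$$

*for the Sobolev kernels with $\alpha\ge d+2$.*

The proof is given in Appendix A.1. Boundedness of the kernels alone would not suffice. To see this, let $\mu=\nu$ be uniform on $N$ points, let $k_X=k_Y=1$, and let $k_{XY}$ have the single feature $\mathbf 1_{x\ne y}$. The costs $0$ and $\mathbf 1_{x=y}$ have bounded certificates and values $0$ and $1$. Yet they agree on the design with probability at least $1-\ell/N$.

## 3. Statistical rates.

By (2.2), we only need to control the residual against $\pi_0$. This measure is typically singular with respect to $\mu\otimes\nu$, but it has the same marginals. We first show that this is enough at the population level, then pass to the sample, and finally use the optimality of $\hat v$.

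Let $\phi,\psi$ be the feature maps of $p,q$, and let $\Phi(x,y)=\phi(x)\otimes\psi(y)\in G$. We write

$$\Sigma_X=\int\phi\phi^*d\mu,\qquad\Sigma_Y=\int\psi\psi^*d\nu,\qquad\Sigma=\Sigma_X\otimes\Sigma_Y,\qquad\Sigma_\pi=\int\Phi\Phi^*d\pi .$$

**3.1. An interpolation inequality for couplings.**

PROPOSITION 3.1. *Let $\pi$ be a probability measure on $X\times Y$ whose first marginal is at most $\beta\mu$ and whose second marginal is $\nu$. Then $\Sigma_\pi\preceq\sqrt\beta\,\Sigma^{1/2}$. Consequently, for all $\theta\in G$,*

$$\|\theta\|_{L^2(\pi)}^2\le\sqrt\beta\,\|\theta\|_G\,\|\theta\|_{L^2(\mu\otimes\nu)}.\tag{3.1}$$

*Proof.* We have $\Phi\Phi^*=(\phi\phi^*)\otimes(\psi\psi^*)$, and both factors are at most $I$. Bounding either factor and integrating gives

$$\Sigma_\pi\preceq\beta\,\Sigma_X\otimes I,\qquad\Sigma_\pi\preceq I\otimes\Sigma_Y.\tag{3.2}$$

The geometric mean $P\#Q$ of positive operators is monotone in both arguments, and equals $(PQ)^{1/2}$ when $P$ and $Q$ commute [7]. Therefore

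$$\Sigma_\pi=\Sigma_\pi\#\Sigma_\pi\preceq(\beta\,\Sigma_X\otimes I)\#(I\otimes\Sigma_Y)=\sqrt\beta\,\Sigma^{1/2}.$$

Inequality (3.1) follows from $\langle\theta,\Sigma^{1/2}\theta\rangle\le\|\theta\|_G\|\Sigma^{1/2}\theta\|_G$. ∎

For $\beta=1$, the inequalities (3.2) are an instance of the reduction criterion for separable quantum states [4].

**3.2. Sampling the constraint.** Let $S=\sum_l\Phi(z_l)\Phi(z_l)^*$, and define

$$\|\theta\|_S^2=\langle\theta,(I+S)\theta\rangle=\|\theta\|_G^2+\sum_l\theta(z_l)^2,\qquad\Delta=\sup_{\|\theta\|_S\le1}\int\theta\,d\pi_0 .$$

The quantity $\Delta$ replaces the fill distance. To bound it we use the importance weighting argument of kernel quadrature [2]; see [11] for related bounds in expectation.

LEMMA 3.2. *Let $\xi_1,\dots,\xi_n$ be i.i.d. in the unit ball of a separable Hilbert space, and let $\Lambda=\mathbb E\,\xi_1\xi_1^*$. Then $\mathbb E\,(I+\sum_i\xi_i\xi_i^*)^{-1}\preceq(I+\frac n2\Lambda)^{-1}$.*

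*Proof.* For a fixed vector $m$,

$$\Big\langle m,\Big(I+\sum_i\xi_i\xi_i^*\Big)^{-1}m\Big\rangle=\min_{u\in\mathbb R^n}\Big\|m-\sum_iu_i\xi_i\Big\|^2+|u|^2 .$$

Take $w=(I+\frac n2\Lambda)^{-1}m$ and $u_i=\frac12\langle w,\xi_i\rangle$. Then $m-\sum_iu_i\xi_i$ has mean $w$, and its variance is at most $\mathbb E|u|^2=\frac n4\langle w,\Lambda w\rangle$. The expected minimum is thus at most $\|w\|^2+\frac n2\langle w,\Lambda w\rangle=\langle m,w\rangle$. ∎

PROPOSITION 3.3. *For both designs, $\mathbb E\Delta^2\le4\ell^{-1/2}$.*

*Proof.* Let $m=\int\Phi\,d\pi_0$. Then $\Delta^2=\langle m,(I+S)^{-1}m\rangle$, and $mm^*\preceq\Sigma_{\pi_0}$ by Jensen's inequality. Recall that $mm^*\preceq aP$, with $P$ positive and invertible, implies $\langle m,P^{-1}m\rangle\le a$.

For the diagonal design, Proposition 3.1 gives

$$mm^*\preceq\Sigma^{1/2}\preceq(2n)^{-1/2}\big(I+\tfrac n2\Sigma\big).$$

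Lemma 3.2 then yields $\mathbb E\Delta^2\le(2n)^{-1/2}$.

For the full design, $S=S_X\otimes S_Y$, where $S_X=\sum_i\phi(x_i)\phi(x_i)^*$ and $S_Y$ is defined likewise. The scalar inequality $\frac1{1+ab}\le\frac1{1+a}+\frac1{1+b}$, valid for $a,b\ge0$, gives

$$(I+S)^{-1}\preceq(I+S_X)^{-1}\otimes I+I\otimes(I+S_Y)^{-1}.$$

By (3.2), $mm^*\preceq\frac2n(I+\frac n2\Sigma_X)\otimes I$, and similarly for $Y$. Applying Lemma 3.2 to each term yields $\mathbb E\Delta^2\le4/n$. ∎

**3.3. Proof of the main result.** We prove an oracle inequality, which does not require an exact certificate.

THEOREM 3.4. *Suppose that Assumption 2.2 holds, that $c\in G$, and that $\zeta\ge\lambda/\kappa^2$. Set $c_0=\|c\|_G/\kappa$. For both designs and every $v\in\mathcal C$,*

$$\mathbb E\Big[|\widehat{\mathrm{OT}}-\mathrm{OT}|+\Gamma(\hat v)\Big]\le6\Big(\Gamma(v)+\zeta\ell\|\theta_v\|^2_{L^2(\mu\otimes\nu)}+\lambda(\|v\|^2+c_0^2)+\frac{9\kappa^2}{\lambda\sqrt\ell}\Big).$$

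*In particular, if $\mathcal C$ contains a certificate of norm at most $R$ and $\lambda=\kappa R^{-1}\ell^{-1/4}$, then*

$$\mathbb E\,|\widehat{\mathrm{OT}}-\mathrm{OT}|\le66\,\kappa R\,\ell^{-1/4}.\tag{3.3}$$

*If moreover $\mathcal C=\mathcal C_M$, then*

$$\mathbb E\,\|\hat T-T_0\|^2_{L^2(\mu)}\le66\,\kappa MR\,\ell^{-1/4}.\tag{3.4}$$

*Proof.* We first derive an empirical form of (2.2), and then apply it to $v$ and to $\hat v$.

1) Let $\Delta'$ be the norm of the linear form $\hat{\mathcal E}-\mathcal E$ on $V$. By independence,

$$\mathbb E\Delta'^2\le\frac1n\Big(\int k_X(x,x)\,d\mu+\int k_Y(y,y)\,d\nu\Big)\le\frac{\kappa^2}n .$$

Set $Z=\kappa\Delta+\Delta'$. Proposition 3.3 gives $\mathbb EZ^2\le9\kappa^2\ell^{-1/2}$. By (2.5) and the condition on $\zeta$, every $u\in V$ satisfies

$$\|\theta_u\|_S\le\kappa(\rho(u)+c_0).\tag{3.5}$$

Together with (2.2), this gives

$$\big|\hat{\mathcal E}(u)-\mathrm{OT}-\Gamma(u)\big|\le Z(\rho(u)+c_0)\le\frac\lambda2\big(\rho(u)^2+c_0^2\big)+\frac{Z^2}\lambda.\tag{3.6}$$

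2) Let $\Xi=\Gamma(v)+\lambda\rho(v)^2+\lambda c_0^2+Z^2/\lambda$. The optimality of $\hat v$ and (3.6) at $u=v$ give

$$\widehat{\mathrm{OT}}-\mathrm{OT}+\lambda\rho(\hat v)^2\le\tfrac32\Xi .$$

On the other hand, (3.6) at $u=\hat v$ gives

$$\widehat{\mathrm{OT}}-\mathrm{OT}\ge\Gamma(\hat v)-\tfrac\lambda2\rho(\hat v)^2-\Xi .$$

Since $\Gamma(\hat v)\ge0$, these two inequalities imply

$$\Gamma(\hat v)+\tfrac\lambda2\rho(\hat v)^2\le\tfrac52\Xi,\qquad|\widehat{\mathrm{OT}}-\mathrm{OT}|\le\tfrac72\Xi.\tag{3.7}$$

Each $z_l$ has law $\mu\otimes\nu$, so taking expectations proves the first claim. For a certificate we have $\Gamma(v)=0$, $\theta_v=0$ and $c_0\le R$, which gives (3.3). Finally, (3.4) follows from (2.4). ∎

If $R$ is unknown, the choice $\lambda=\ell^{-1/4}$ keeps the rate, with constant $12R^2+54\kappa^2$. Note also that (3.6) and Markov's inequality give an upper confidence bound on OT from any $u\in V_+$, whether or not a certificate exists.

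**3.4. The gradient of the potential.** We now treat the map estimator $\nabla\hat f$ of [17]. Since the samples must determine a gradient, we need some regularity of $\mu$.

*Assumption* 3.5. We are in the quadratic case. The set $X$ is convex, with $B(a,r)\subset X\subset\bar B(0,1)$. The measure $\mu$ has a density $\varrho$ on $X$ such that $\varrho(x)\le\beta\varrho(x')$ whenever $|x-x'|\le1/d$. The feature maps of $k_X$ and $k_{XY}$ are $C^2$ in $x$, and their derivatives of orders $0,1,2$ along unit directions have norm at most $L$, where $L\ge1$.

The constant $\beta$ is absolute when $\log\varrho$ is $O(d)$-Lipschitz, as for a truncated $\mathcal N(0,I/d)$. The constant $L$ is absolute for the analytic kernels, and for the Sobolev kernels with $\alpha\ge d+4$. We use the following standard estimate, proved in Appendix A.2.

LEMMA 3.6. *Let $n\ge3$ and $\eta=20\log n/n$. For the diagonal design, $\Sigma\preceq\eta(I+S)$ with probability at least $1-1/n$.*

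THEOREM 3.7. *Suppose that Assumptions 2.2 and 3.5 hold, and that there is a certificate of norm at most $R$. Take $n\ge3$, the diagonal design, $\mathcal C=V_+$, $\lambda=\kappa\eta^{1/4}/R$ and $\zeta\ge\lambda/\kappa^2$. With probability at least $1-2/\sqrt n$,*

$$\|\nabla\hat f-T_0\|^2_{L^2(\mu)}\le C\Big(L^4+\frac{\kappa^2\sqrt\beta}{r^2}\Big)\,d^{3/2}R^2\Big(\frac{\log n}n\Big)^{1/4},$$

*where $C$ is an absolute constant.*

*Proof.* 1) For $A\succeq0$, the Cauchy–Schwarz inequality gives

$$|\nabla_x\gamma_A|^2\le4L^2\|A\|_F\,\gamma_A.\tag{3.8}$$

Applied to $A_0$, this shows that $y=\nabla f_0(x)=T_0(x)$ on the support of $\pi_0$. Write $\hat\theta=\theta_{\hat v}$. Since $\nabla\hat f(x)-y=\nabla_x\gamma_{\hat A}+\nabla_x\hat\theta$, we obtain

$$\|\nabla\hat f-T_0\|^2_{L^2(\mu)}\le8L^2\rho(\hat v)\Gamma(\hat v)+2\int|\nabla_x\hat\theta|^2d\pi_0.\tag{3.9}$$

2) By Lemma 3.6 and Markov's inequality, with probability at least $1-2/\sqrt n$ we have $\Sigma\preceq\eta(I+S)$ and $\Delta'\le\kappa\eta^{1/4}$. On this event, (3.1) gives $\Delta\le\eta^{1/4}$. Taking $v=v_0$ in (3.7), we get $\Xi\le6\kappa R\eta^{1/4}$, and hence

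$$\Gamma(\hat v)\le15\kappa R\eta^{1/4},\qquad\rho(\hat v)\le6R,\qquad\|\hat\theta\|_S\le7\kappa R,$$

where the last bound uses (3.5). This controls the first term of (3.9). Moreover, $\hat\theta=\theta_{\hat v}-\theta_{v_0}$, so its gradient and Hessian in $x$ are bounded by $5L^2\|\hat v-v_0\|\le K:=35L^2R$.

3) For $0<\tau\le1/(2d)$, let $x_j^\pm=(1-\tau)x+\tau(a\pm re_j)$. The map $x\mapsto x_j^\pm$ sends $X$ into itself, moves points by at most $2\tau$, and has Jacobian $(1-\tau)^d\ge1/2$. It therefore pushes $\mu$ to a measure at most $2\beta\mu$. By Proposition 3.1,

$$\int\hat\theta(x_j^\pm,y)^2\,d\pi_0\le49\sqrt{2\beta}\,\kappa^2R^2\sqrt\eta .$$

The quotient $(\hat\theta(x_j^+,y)-\hat\theta(x_j^-,y))/(2\tau r)$ differs from $\partial_j\hat\theta(x,y)$ by at most $2\tau K$. Summing over $j$ gives

$$\int|\nabla_x\hat\theta|^2d\pi_0\le2d\Big(\frac{49\sqrt{2\beta}\,\kappa^2R^2\sqrt\eta}{\tau^2r^2}+4\tau^2K^2\Big).$$

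Let $t=d^{3/2}\eta^{1/4}$. If $t\ge1$, the trivial bound $K^2$ on this integral suffices. Otherwise take $\tau=\frac12\min(\eta^{1/8},1/d)$. Then $d\tau^2\le t$ and $d\sqrt\eta/\tau^2\le4(t+t^2)\le8t$, which concludes the proof. ∎

**3.5. Rates in fixed dimension.** Controlling the residual only against $\pi_0$ also improves the asymptotic rate (1.2). In this subsection, $\lesssim$ hides constants that may depend on everything except $n$.

THEOREM 3.8. *Consider the quadratic case on convex bodies $X,Y\subset\mathbb R^d$, with $d\ge3$ and densities bounded above and below. Suppose that the optimal potentials belong to $H^{\alpha+1}$, with $\alpha>d+2$. Take the Sobolev kernels, the diagonal design, $\mathcal C=V_+$, and*

$$\lambda=\max\Big\{n^{-\frac{2\alpha}{2\alpha+d-2}},\ \Big(\frac{\log n}n\Big)^{\frac{\alpha-1-d}{2d}+\frac14}\Big\},\qquad\zeta\ge\frac{\sqrt n}\lambda .$$

*Then $W^2:=\|\nabla\hat f-T_0\|^2_{L^2(\mu)}+\|\nabla\hat g-T_0^{-1}\|^2_{L^2(\nu)}$ satisfies $\mathbb EW^2\lesssim\lambda$.*

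The last factor in the exponent of (1.2), which [17] suspected to be an artefact, disappears without modifying the estimator. For large $d$, the minimax rate is reached from $\alpha\approx2.12\,d$ instead of $\alpha\approx2.69\,d$, and without logarithmic factors.

*Proof.* We bound the residual, then the empirical process, and then combine the two. Let $v_0$ be a certificate (Section 2.1), and let $n$ be large. Set $s=\alpha-1$, $\Omega=X\times Y$, $N=1+\rho(\hat v)$ and $\hat\theta=\theta_{\hat v}$. Define $h$ by $h^{s-d/2}=\lambda$, so that $(\log n/n)^{1/(2d)}\le h\le1$.

1) The weight $\omega=(1+|\xi|^2)^{-s}$ on $\mathbb R^{2d}$ satisfies $\omega*\omega\lesssim\omega$. Hence $k_{XY}^2\preceq Ck_{XY}$, and $\|\hat\theta\|_{H^s(\Omega)}\lesssim N$. Also $h^{-2s}=\lambda^{-2}h^{-d}\le\zeta/\lambda$, so $\max_l|\hat\theta(z_l)|\le h^sN$.

By a union bound over a net, the fill distance of the design is $O(h)$ with probability at least $1-n^{-3}$. We work on this event. The sampling inequality of [19] reads

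$$\|\hat\theta\|_{L^2(\Omega)}\lesssim h^s\|\hat\theta\|_{H^s(\Omega)}+\max_l|\hat\theta(z_l)|,$$

so $\|\hat\theta\|_{L^2(\Omega)}\lesssim h^sN$. Extend $\hat\theta$ to $\mathbb R^{2d}$ by Stein's operator, which is bounded on both $L^2$ and $H^s$. Tile $\mathbb R^{2d}$ by cubes $Q$ of side $h$. Since $s>d+1$, the rescaled Sobolev embedding on each cube gives

$$\sum_Q\sup_Q\big(\hat\theta^2+h^2|\nabla\hat\theta|^2\big)\lesssim h^{-2d}\big(\|\hat\theta\|_{L^2}^2+h^{2s}\|\hat\theta\|^2_{H^s}\big)\lesssim h^{2s-2d}N^2 .$$

The density of $\mu$ is bounded, so $\pi_0(Q)\lesssim h^d$. Therefore

$$\int\big(\hat\theta^2+h^2|\nabla\hat\theta|^2\big)d\pi_0\lesssim\lambda^2N^2.\tag{3.10}$$

Inequality (3.9) uses only first derivatives of $\Psi$, and applies here in both variables. As $\lambda\le h^2$, it gives

$$W^2\lesssim N\Gamma(\hat v)+\lambda N^2.\tag{3.11}$$

2) Equip $H^{\alpha+1}(X)$ with the norm $\|u\|_\lambda^2=\|u\|_{H^1}^2+\lambda\|u\|^2_{H^{\alpha+1}}$. By extension and Fourier inversion, point evaluations have squared norm at most a constant times

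$$\int_{\mathbb R^d}\frac{d\xi}{|\xi|^2+\lambda|\xi|^{2\alpha+2}}\lesssim\lambda^{-\frac{d-2}{2\alpha}}\le n\lambda .$$

A sum of $n$ independent centered Hilbert-valued variables bounded by $b$ has norm above $tb\sqrt n$ with probability at most $2e^{-t^2/2}$ [13]. So the dual norm of $\frac1n\sum_i\delta_{x_i}-\mu$, divided by $\sqrt\lambda$, has bounded moments. The same holds on $Y$. Subtracting their means from $\hat f-f_0$ and $\hat g-g_0$, and using the Poincaré inequality, we get

$$|(\hat{\mathcal E}-\mathcal E)(\hat v-v_0)|\lesssim\sqrt\lambda\,D\,(W+\sqrt\lambda N),\tag{3.12}$$

for a random variable $D\ge1$ with $\mathbb ED^6\lesssim1$.

3) By optimality, $\hat{\mathcal E}(\hat v-v_0)+\lambda\rho(\hat v)^2\le\lambda\|v_0\|^2$. Combining this with (2.2) and (3.10)–(3.12) gives

$$\Gamma(\hat v)+\lambda N^2\lesssim D\sqrt{\lambda N\Gamma(\hat v)}+\lambda DN .$$

Young's inequality yields $\Gamma(\hat v)+\lambda N^2\lesssim\lambda D^2N$. Hence $N\lesssim D^2$ and $\Gamma(\hat v)\lesssim\lambda D^4$, so that $W^2\lesssim\lambda D^6$ by (3.11).

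Outside the event of step 1, optimality still gives $\lambda\|\hat v\|^2\lesssim1+\|\hat v\|$, so $W\lesssim1/\lambda\le n$. This contributes $O(1/n)$ to the expectation. ∎

## 4. Lower bounds.

We now show that the rates of Theorem 3.4 are sharp. In each statement below, $X$ and $Y$ are finite Euclidean sets, and the kernels satisfy Assumption 2.2 with $\kappa\le6$. The sets and kernels may depend on $n$, $R$ and $M$.

THEOREM 4.1. *There is an absolute constant $c_1>0$ such that the following hold for all $n\ge1$ and $R,M>0$.*

*(i) There is a quadratic problem with a certificate of norm at most $R$ for which (2.3), with the diagonal design and $\mathcal C=V_+$, satisfies $\mathbb E|\widehat{\mathrm{OT}}-\mathrm{OT}|\ge c_1Rn^{-1/4}$ for every choice of $\lambda,\zeta$.*

*(ii) There is a family of problems with certificates of norm at most $R$ in $\mathcal C_M$ on which every estimator $\tilde T$ based on $(x_i,y_i,c(x_i,y_i))_{i\le n}$ satisfies*

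$$\max\,\mathbb E\|\tilde T-T_0\|^2_{L^2(\mu)}\ge c_1MRn^{-1/4}.$$

*(iii) There is a family of quadratic problems with such certificates on which every estimator satisfies*

$$\max\,\mathbb E\|\tilde T-T_0\|^2_{L^2(\mu)}\ge c_1MRn^{-1/2}.$$

*Proof.* All the costs below are bilinear. Replacing $(x,y)$ by $(ax,by)$, and carrying the kernels along, multiplies values and certificates by $ab$, the constant $M$ by $b/a$, and squared map errors by $b^2$. It thus suffices to treat one pair $(R,M)$ for each $n$.

(i) Let $d=\lceil15\sqrt n\rceil$, and let $\mu=\nu$ be uniform on $X=Y=\{e_1,\dots,e_d\}$, so that $\mathrm{OT}=1$. Take linear kernels on $X$, $Y$ and $X\times Y$. Lemma 2.3, with $k_1=k_2=1+k_X$, gives $\kappa=6$. For $J\subset\{1,\dots,d\}$, define $v_J$ by

$$f=g=\tfrac12\mathbf 1_{\{e_j:\,j\in J\}},\qquad A=\tfrac12\sum_{j\in J}w_jw_j^*,\qquad w_j=e_j^\top(x-y).$$

By (2.1), $\|v_J\|^2\le\frac32|J|$. The residual of $v_J$ vanishes except at the points $(e_j,e_j)$ with $j\notin J$. The full set $J$ thus gives a certificate of norm $O(n^{1/4})$.

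Now let $J$ be the set of $j$ such that $(e_j,e_j)$ belongs to the design. Then $\mathbb E|J|\le n/d$ and $\rho(v_J)=\|v_J\|$. By optimality, either $\hat{\mathcal E}(\hat v)\le\hat{\mathcal E}(v_J)$ or $\|\hat v\|\le\|v_J\|$. In both cases $\widehat{\mathrm{OT}}\le\|\hat{\mathcal E}\|\,\|v_J\|$. Since $\mathbb E\|\hat{\mathcal E}\|^2\le2/d+2/n$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\widehat{\mathrm{OT}}\le\sqrt{3(n/d^2+1/d)}\le1/2 .$$

(ii) Let $d=\lceil\sqrt{2n}\rceil$, and let $\mu=\nu$ be uniform on $X=Y=\{\pm e_j/2\}_{j\le d}$. Use the analytic kernels. For a diagonal sign matrix $O$, let $c(x,y)=y^\top Ox$. The identity

$$\tfrac12|x|^2+\tfrac12|y|^2-c(x,y)=\tfrac12|y-Ox|^2$$

gives a certificate in $\mathcal C_2$, with $T_0(x)=Ox$. By (2.1), its norm is at most $C\sqrt d\le C'n^{1/4}$.

Draw the signs uniformly at random. The data depend on $O_{jj}$ only if some pair has both of its entries in $\{\pm e_j/2\}$. This has probability at most $n/d^2\le1/2$. Otherwise $O_{jj}$ remains uniform given the data, and the conditional squared error at $\pm e_j/2$ is at least $1/4$. The Bayes risk is therefore at least $1/8$.

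(iii) Let $N=2n$. In $\mathbb R^N\times\mathbb R^N$, take $X=\{(e_j,0)/3\}$ and $Y=\{(e_j,\pm e_j)/3\}$, with the analytic kernels. Write $x=(x',0)$ and $y=(y',y'')$. Let $\mu$ be uniform, $T_0(x)=(x',Ox')$ and $\nu=T_{0\#}\mu$. The potentials $f=\frac12|x'|^2$ and $g=\frac12|y'|^2+\frac12|y''-Oy'|^2$ satisfy

$$f(x)+g(y)-x^\top y=\tfrac12|y'-x'|^2+\tfrac12|y''-Oy'|^2 .$$

This is a certificate of norm at most $C\sqrt n$. It belongs to $\mathcal C_6$, because $y''-Ox'=(y''-Oy')+O(y'-x')$ and $(u+w)(u+w)^*\preceq2uu^*+2ww^*$.

Under uniform signs, $O_{jj}$ is revealed only if some $y_i$ has first block $e_j/3$. This has probability at most $1/2$. As in (ii), the Bayes risk is at least $\frac12\cdot\frac19$. ∎

In (ii), the change of variable $y\mapsto Oy$ preserves the kernels and $\mathcal C_M$. The risk of $\hat T$ is therefore the same for all $O$. For this estimator the lower bound thus holds at $O=I$, that is, in the quadratic case.

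## 5. Size of the certificate and associated complexity.

**5.1. A nonparametric class with small certificates.** The next proposition bounds $R$ under a hypothesis on the map alone. Its proof follows the Taylor expansion and matrix square root used in [18, Theorem 5], carried out in a norm whose constants do not depend on $d$.

PROPOSITION 5.1. *Let $T_0(x)=x+\sum_{k\ge1}B_kx^{\otimes k}$ be a gradient field, where the linear maps $B_k:(\mathbb R^d)^{\otimes k}\to\mathbb R^d$ satisfy*

$$\sum_{k\ge1}k\,2^{k-1}\|B_k\|_{\mathrm{op}}\le\tfrac12 .$$

*Let $\mu$ be any probability measure on $\bar B(0,1/3)$, and let $\nu=T_{0\#}\mu$. For the analytic kernels on $X=Y=\bar B(0,1/2)$, the quadratic problem has a certificate in $\mathcal C_{10}$ of norm at most $19\sqrt d$.*

*Proof.* 1) For a matrix-valued function $F$ on $X\times Y$, let $[F]$ be the infimum of $\sum_{j,k}\|F_{jk}\|_{\mathrm{op}}$ over all expansions

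$$F(x,y)u=\sum_{j,k\ge0}F_{jk}\big(x^{\otimes j}\otimes y^{\otimes k}\otimes u\big).$$

Vectors are treated as matrices with one column. This is a Banach norm that dominates the supremum norm, and $[x],[y],[I]\le1$. It is submultiplicative for matrix and tensor products, since permuting tensor factors is an isometry.

If $F$ takes values in $\mathbb R^d$, then $\|t^\top F\|_{H_{XY}}\le[F]\,|t|$. By (2.1), $|F|^2$ is then represented by an operator of Frobenius norm at most $[F]^2\sqrt d$.

2) Let $P=T_0-\mathrm{id}$. For $[U],[U']\le2$, the hypothesis gives

$$[P(U)-P(U')]\le\tfrac12[U-U'],\qquad[DP(U)]\le\tfrac12 .$$

So $U\mapsto y-P(U)$ is a contraction of $\{[U]\le2\}$. Its fixed point depends only on $y$, and satisfies $T_0(U(y))=y$ and $|U(y)|\le2|y|$. Write $T_0=\nabla f_0$ with $f_0(0)=0$, and set $g_0(y)=y^\top U(y)-f_0(U(y))$. Then $\nabla g_0=U$ and $g_0(0)=0$.

3) Let $\delta=x-U(y)$, so that $[\delta]\le3$. Taylor's formula gives

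$$f_0(x)+g_0(y)-x^\top y=\tfrac12\delta^\top K\delta,\qquad T_0(x)-y=J\delta,$$

with the symmetric matrices

$$K=I+2\int_0^1(1-t)\,DP(U+t\delta)\,dt,\qquad J=I+\int_0^1DP(U+t\delta)\,dt .$$

Since $[U+t\delta]\le2$, we have $[K-I-J^2/5]\le\frac12+\frac9{20}<1$. The binomial series then defines a symmetric square root $Q$ of $K-J^2/5$, with $[Q]\le2$. Hence

$$f_0(x)+g_0(y)-x^\top y=\tfrac12|Q\delta|^2+\tfrac1{10}|y-T_0(x)|^2 .$$

The right-hand side vanishes on the graph of $T_0$, so this is a certificate in $\mathcal C_{10}$. As $[Q\delta]\le6$ and $[y-T_0(x)]\le5/2$, we get $\|A_0\|_F\le(18+\frac58)\sqrt d$.

4) If $\nabla f=\sum_kF_kx^{\otimes k}$ and $f(0)=0$, then $f=\sum_k\frac1{k+1}x^\top F_kx^{\otimes k}$. Its RKHS norm is at most $\sum_k\|F_k\|_F\le\sqrt d\sum_k\|F_k\|_{\mathrm{op}}$. Thus $\|f_0\|\le\frac32\sqrt d$ and $\|g_0\|\le2\sqrt d$. Adding the three squared norms gives $\|v_0\|\le19\sqrt d$. ∎

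On this class, Theorem 3.4 gives error $\varepsilon$, for the value and for the squared map error, with $n=O(d^2/\varepsilon^4)$ for the diagonal design and $n=O(d/\varepsilon^2)$ for the full design. The class contains the spherical example of the introduction, on which couplings of the empirical measures need exponentially many samples.

The same bounds hold in the Sobolev spaces of [17], for $\alpha\ge2d+1$, after passing to equivalent norms. Indeed, adding the analytic kernels to the Sobolev kernels leaves these spaces unchanged and does not increase $R$. By Lemma 2.3 and its proof, $\kappa$ remains an absolute constant.

**5.2. Computation.** Take $\mathcal C=V_+$ and the diagonal design. The computations of [17, Propositions 4.2 and 4.3] do not depend on the choice of kernels or cost. They give an unconstrained dual problem on $\mathbb R^n$, with gradients computable in time $O(n^3)$ and condition number at most

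$$1+\frac\zeta\lambda\sum_i\big(k_X(x_i,x_i)+k_Y(y_i,y_i)+k_{XY}(z_i,z_i)^2\big).$$

Theorems 3.4 and 3.7 allow $\zeta=\lambda/\kappa^2$, for which this number is at most $n+1$. Once the Gram matrices are formed, accelerated gradient descent therefore reaches relative precision $\tau$ in time $O(n^{3.5}\log(1/\tau))$.

The variant $\mathcal C_M$ also has a finite form for the analytic kernels. Let $P_1$ be the orthogonal projection onto the span of $1$ and the $k_*(x_i,\cdot)$. Let $P_2$ be the orthogonal projection onto the span of $1$, the coordinate functions, and the $k_*(y_i,\cdot)$. Compressing $A$ by $P_1\otimes P_2$, and replacing $T$ by $P_1T$, preserves the constraint and the values $\gamma_A(z_l)$, and does not increase $\|A\|_F$. By a Schur complement, (2.3) becomes, for either design, a convex quadratic program with one matrix inequality of size at most $(n+1)(n+d+1)+d$.

## Appendix A. Additional results.

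**A.1. Proof of Lemma 2.3.** If $k_{XY}\preceq k_1\otimes k_2$, then $k_{XY}^2\preceq k_1^2\otimes k_2^2$. Hence

$$k_X\otimes1+1\otimes k_Y+k_{XY}^2\preceq(1+k_X+k_1^2)\otimes(1+k_Y+k_2^2).$$

This proves the first claim. It covers the Gaussian kernels, and the analytic kernels since $k_*\le4/3$.

For the Sobolev kernels, let $s=\alpha-1$. For $\xi,\xi'\in\mathbb R^d$, the arithmetic-geometric mean inequality gives

$$(1+|\xi|^2+|\xi'|^2)^{-s}\le(1+2|\xi|^2)^{-s/2}(1+2|\xi'|^2)^{-s/2}.$$

Therefore $k_{XY}\preceq b\,k_0\otimes k_0$, where $k_0$ has unit diagonal and $b$ is the integral of the right-hand side divided by that of the left-hand side. Let $\mathsf G$ be Euler's Gamma function. Using $\int_{\mathbb R^D}(1+|\xi|^2)^{-s}d\xi=\pi^{D/2}\mathsf G(s-D/2)/\mathsf G(s)$ and the duplication formula,

$$b=2^{-d}\,\frac{\mathsf G(s)}{\mathsf G(s/2)^2}\,\frac{\mathsf G((s-d)/2)^2}{\mathsf G(s-d)}=\frac{\chi(s/2)}{\chi((s-d)/2)},\qquad\chi(u)=\frac{\mathsf G(u+1/2)}{\mathsf G(u)} .$$

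Wendel's inequality gives $u/2\le\chi(u)^2\le u$ for $u\ge1/2$. So $b^2\le2s/(s-d)$, and we apply the first claim with $k_1=k_2=\sqrt b\,k_0$. ∎

**A.2. Proof of Lemma 3.6.** We use [16, Theorem 7.7.1]. It states that if $X_i\preceq I$ are independent centered symmetric matrices with $\sum_i\mathbb EX_i^2\preceq\mathsf V$, then for $t\ge\|\mathsf V\|^{1/2}+1/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{Tr}\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{t^2/2}{\|\mathsf V\|+t/3}\Big).$$

If $\|\Sigma\|\le\eta$, the lemma is trivial. Otherwise $\eta<1$. Let $\xi_i=(\Sigma+\eta I)^{-1/2}\Phi(z_i)$ and $\Lambda=\Sigma(\Sigma+\eta I)^{-1}$. Then

$$\|\xi_i\|^2\le1/\eta,\qquad\operatorname{Tr}\Lambda\le1/\eta,\qquad1/2\le\|\Lambda\|\le1 .$$

Take $X_i=\Lambda-\xi_i\xi_i^*$, $\mathsf V=n\Lambda/\eta$ and $t=n/2$. Apply the inequality to their compressions to an increasing sequence of finite-dimensional subspaces, which contain a top eigenvector of $\Lambda$ and have dense union. In the limit, $\sum_iX_i\preceq\frac n2I$ outside an event of probability at most $(8/\eta)e^{-3n\eta/28}\le1/n$. This inequality reads $\Sigma-S/n\preceq(\Sigma+\eta I)/2$. Hence $\Sigma\preceq\eta I+2S/n\preceq\eta(I+S)$. ∎
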